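# THE CRITICAL STEP-SIZE EXPONENT OF AN UNBOUNDED STOCHASTIC APPROXIMATION ALGORITHM WITH FRACTIONAL GAUSSIAN ERRORS

Claude

*Autonomous unpublished manuscript*

## Abstract

The unprojected Robbins–Monro algorithm with steps $n^{-\gamma}$, $1/2<\gamma\le1$, is studied for regression functions of linear growth satisfying the classical sign condition. The errors are additive fractional Gaussian noise of Hurst index $h\ne1/2$ in $\mathbb R^d$, $d\ge2$. If $\gamma>1/(2-h)$, the algorithm converges almost surely for every such function. If $\gamma<1/(2-h)$, there is a smooth Lipschitz one for which the iterates tend to infinity with positive probability from every initial point. This includes $h<1/2$, where the errors average out faster than independent errors. For $h\le1/4$, adding independent Gaussian white noise of any positive variance restores convergence for all $\gamma\in(1/2,1]$.

## 1. Introduction

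With independent centered errors of bounded variance, the Robbins–Monro algorithm asks little of the regression function $M$. It suffices that $M$ grows at most linearly and that $\langle M(x),x-\theta\rangle$ has a positive lower bound on each annulus about the root $\theta$. All steps $n^{-\gamma}$ with $1/2<\gamma\le1$ then give almost sure convergence (Gladyshev [6]). Watanabe [12] treated dependent errors under the same conditions on $M$, without assuming bounded iterates. His Theorem A requires a rate in the law of large numbers, which narrows the range of $\gamma$. Laruelle and Pagès [8] later obtained a wider range.

In this paper we determine how far the range can be widened for additive fractional Gaussian noise of index $h\neq1/2$. In every finite dimension $d\ge2$ the critical exponent is $1/(2-h)$. The endpoint itself is not decided. The main result is the lower bound, Theorem B, and Theorem A supplies the matching sufficient condition. Three consequences seem unexpected.

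* The critical exponent tends to $2/3$ as $h\to1/2$, although every $\gamma\in(1/2,1]$ works at $h=1/2$.
* For $h<1/2$ the errors have summable covariances and smaller partial sums than independent errors. Nevertheless they can destroy convergence.
* For $h<1/2$, adding white noise enlarges the range of convergence.

In dimension one the phenomenon does not occur (Theorem C).

In the example the iterates circle the root. On each turn they wait near one ray until the noise pushes them across it. This reveals something about the coming noise, and they next pause in the direction in which that noise will, on average, push them outward.

Profiting from the predictability of fractional noise is the idea behind the arbitrage of Rogers [11], and rectification of such noise in periodic potentials has been studied in physics [1]. Here the strategy must be carried out by one autonomous Lipschitz field, which cannot depend on the current step size. The proof of Theorem A uses the discounted perturbations of Kushner and Yin [7], a projective condition of Maxwell–Woodroofe type [10], and the square-root Lyapunov function of [8].

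## 2. The Robbins–Monro Algorithm with Fractional Errors

Let $H$ be a real separable Hilbert space and let $M:H\to H$ be Borel measurable, with root $\theta=0$.

*Algorithm:*
$$X_{n+1}=X_n-a_n\{M(X_n)+Z_n\},\qquad n=1,2,\dots,\tag{2.1}$$
where $X_1$ is a constant and the errors $Z_n$ do not depend on the state. We write $\|\cdot\|_2$ for the $L^2$ norm and $c,C$ for positive constants that may change from line to line.

Real *fractional Gaussian noise* of index $h\in(0,1)$ is the centered stationary Gaussian sequence $\{\zeta_n\}_{n\in\mathbb Z}$ with $\|\zeta_1+\dots+\zeta_k\|_2=k^h$. In $\mathbb R^d$ the coordinates are independent copies of it. Its covariance at lag $k\ge1$ is
$$r(k)=h(2h-1)\int_{-1}^1(1-|u|)(k+u)^{2h-2}\,du .$$
Throughout, $h\ne1/2$ and $\varsigma=\operatorname{sign}(h-1/2)$. Thus
$$|r(k)|\le Ck^{2h-2},\qquad \varsigma\{r(k)-r(k+m)\}\ge cm(k+m)^{2h-3},\qquad k,m\ge1.\tag{2.2}$$

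By [9] we may write $\zeta_n=\int\varphi(n+1-u)\,dW(u)$, where $W$ is a two-sided Brownian motion and $\varphi(u)=c_h\{u_+^{h-1/2}-(u-1)_+^{h-1/2}\}$. Let $\mathcal G_N$ be generated by the increments of $W$ before time $N$. Then
$$\|E[\zeta_n\mid\mathcal G_N]\|_2\le C(n+1-N)^{h-1},\qquad n\ge N.\tag{2.3}$$

The representation also shows that the remote past is trivial and that $\zeta_n$ has positive variance given its past. The sequence is reversible. Hence its future tail field is trivial, and $(\zeta_1,\dots,\zeta_{N-1})$ is a nondegenerate Gaussian vector given $\{\zeta_n\}_{n\ge N}$. Finally, Gaussian tail bounds and the Borel–Cantelli lemma give, for integer intervals $I$,
$$\sup_{n\ge2}\ \max_{I\subset[1,n]}\ \frac{|\sum_{k\in I}\zeta_k|}{|I|^h\log n}<\infty\quad a.s.\tag{2.4}$$

Let $a_n=n^{-\gamma}$. Theorem A of [12] requires a sequence $\delta_n$ such that $\sum a_n\delta_n<\infty$ and $a_n\delta_n^{-3}\|\sum_{k\le n}Z_k\|$ is bounded. For fractional noise this gives $\gamma>(3+h)/4$. The step condition (2.14) of [8] gives $\gamma>(1+h)/2$. Both bounds exceed $1/(2-h)$.

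Long-range dependent errors were also studied by Anantharam and Borkar [2] and, for strongly monotone $M$, by Chandak, Yadav, Özgür and Bambos [4]. Those papers give convergence theorems and error bounds. We know of no earlier lower bound like Theorem B.

## 3. Preliminaries

This section contains three lemmas for the proof of Theorem B.

Let $(U_0,\dots,U_t)$ be a nondegenerate centered Gaussian vector with all variances equal to $s^2$ and with distribution function $F$. Let $\Phi$ be the standard normal distribution function. For all $b\in\mathbb R^{t+1}$ and $\lambda>0$,
$$\Phi\big(\Phi^{-1}(F(b))+\lambda/s\big)\le F(b+\lambda\mathbf 1)\le F(b)+\frac\lambda s\big(\sqrt{2\log(t+1)}+2\big).\tag{3.1}$$
The left inequality follows from the Gaussian isoperimetric inequality [3]. The right one is Nazarov's inequality [5].

**LEMMA 1.** *Put $L=\log N$ and $K=3+2/(1-h)$. Let $m$ be an integer with $2\le m\le N$, and let $Lm^h\le b_0\le N$. Define*
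$$q=1-1/m,\qquad b_j=b_0q^j,\qquad U_j=\sum_{k<j}q^{j-1-k}\zeta_k,\qquad J=\lceil mL^K\rceil,$$
$$\sigma(\delta)=J\wedge\min\{j\ge0: U_j\ge b_j+\delta m^h\},\qquad \sigma=\sigma(0).$$
*If $N$ exceeds a constant depending only on $h$, and $0<\delta\le1/L$, then*

(i) $m^h/4\le\|U_j\|_2\le m^h$ *and* $P(\sigma(\delta)=J)\le N^{-20}$,

(ii) $E[\sigma(\delta)-\sigma(-\delta)]\le\delta mL^{K+1}$,

(iii) $\varsigma E\sum_{k=\sigma}^{\sigma+m-1}\zeta_k\ge m^hL^{-3K}$.

**PROOF.** (i) Put $s=\|U_0\|_2$ and $S_k=\zeta_{-1}+\dots+\zeta_{-k}$. Then $U_0=(1-q)\sum_{k\ge1}q^{k-1}S_k$, so the inequalities of Minkowski and Jensen give $s\le m^h$. Since $ES_kS_l\ge\frac12(k\wedge l)^{2h}$ and $q^{m-1}\ge1/e$, we also have $s\ge m^h/4$.

By (2.2), $|EU_0U_k|\le Cm^2(k^{2h-2}+q^{k/2})$. Consider the first $p=\lceil L^2\rceil$ positive multiples $j$ of $\lceil mL^{K-3}\rceil$. They are less than $J$ and satisfy $b_j+\delta m^h\le s$. The corresponding $U_j$ have correlations $O(L^{-4})$, so their correlation matrix has eigenvalues $1+O(L^{-2})$. Comparing their density with a product density gives
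$$P(\sigma(\delta)=J)\le(\Phi(1)+o(1))^p\le N^{-20}.$$

(ii) By (3.1), $P(\sigma(-\delta)\le t<\sigma(\delta))\le C\delta\sqrt L$ for each $t<J$. Sum over $t$.

(iii) Put $Q_t=\sum_{k=t}^{t+m-1}\zeta_k$. Since $EQ_J=0$, telescoping gives
$$EQ_\sigma=\sum_{t<J}E\big[(\zeta_t-\zeta_{t+m})1_{\{\sigma\le t\}}\big].\tag{3.2}$$
Let $F_t$ be the distribution function of $(U_0,\dots,U_t)$ and $b=(b_0,\dots,b_t)$, so that $F_t(b)=P(\sigma>t)$. If $G$ is centered and jointly Gaussian with the $U_j$, tilting the measure by $e^{\lambda G}$ shifts $U_j$ by $\lambda E[GU_j]$. Differentiating at $\lambda=0$ yields
$$E[G1_{\{\sigma\le t\}}]=\sum_{j\le t}E[GU_j]\,\partial_jF_t(b).$$
For $G=\zeta_t-\zeta_{t+m}$ and $0\le j\le t<J$, (2.2) gives
$$\varsigma E[GU_j]=\sum_{k\ge0}q^k\varsigma\{r(t-j+1+k)-r(t-j+1+k+m)\}\ge cm^2J^{2h-3}.$$
All $\partial_jF_t$ are nonnegative. Hence (3.2) and the left inequality of (3.1) imply
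$$\varsigma EQ_\sigma\ge cm^{2-h}J^{2h-3}\sum_{t<J}\Phi'\big(\Phi^{-1}(P(\sigma>t))\big).\tag{3.3}$$

Summation by parts and the self-similarity of fractional Brownian motion give $E\max_{0\le j\le m}|U_j|\le C_0m^h$, where $C_0\ge1$ depends only on $h$. Let $t_0$ be the last $t$ with $b_t\ge4C_0m^h$. Then $m\le t_0<J$. Divide $[0,t_0]$ into blocks of length $m$, counting backward from $t_0$. Markov's inequality gives
$$P(\sigma\le t_0)\le\tfrac14\sum_{k\ge0}e^{-k}<\tfrac12.$$
For $t_0-m<t\le t_0$ we have $b_t\le64C_0s$, so $P(\sigma\le t)\ge P(U_t\ge b_t)\ge c$. Thus the sum in (3.3) is at least $cm$, and (iii) follows. Q.E.D.

**LEMMA 2.** *Let $w\ge0$ be $1$-Lipschitz on $\mathbb R$, let $0<a\le\beta\le1/100$, and let $e_*>0$. Suppose that for $0\le j<k$*
$$y_{j+1}=y_j+a\lambda_jw(y_j)+e_j,\qquad|\lambda_j-1|\le\beta,\qquad w(y_j)\ge e_*/\beta^2,$$
*and that every sum of at most $1/a$ consecutive $e_j$ has modulus at most $e_*$. Then*
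$$\Big|\int_{y_0}^{y_k}\frac{dy}{w(y)}-ak\Big|\le20\beta ak+10\beta^2.$$

**PROOF.** First let $ak\le\beta$. Put $w_0=w(y_0)$ and $\Delta=\max_{j\le k}|y_j-y_0|$. Then $\Delta\le\beta(1+\beta)(w_0+\Delta)+\beta^2w_0$, so $\Delta\le2\beta w_0$. It follows that $|y_k-y_0-akw_0|\le5\beta^2w_0$, and that the integral differs from $(y_k-y_0)/w_0$ by at most $5\beta^2$. The general case follows by adding over at most $2ak/\beta+1$ such blocks. Q.E.D.

We now construct the regression function. Identify $\mathbb R^2$ with $\mathbb C$. Let $\phi_*\in\{\pi/2,3\pi/2\}$ satisfy $e^{i\phi_*}=i\varsigma$, and put $T(R)=\exp\sqrt{\log(R+e)}$. For $0\le\phi\le2\pi$, with $T=T(R)$ and $s=R(2\pi-\phi)$, define
$$v(R,\phi)=\min\Big\{R\phi,\ \ 1+\big(R|\phi-\phi_*|-T/2\big)_+,\ \ \frac{s\wedge1}{T}+(s-T)_+\Big\}.\tag{3.4}$$
This vanishes at $\phi=0$ and $\phi=2\pi$, and we extend it periodically. Since $|\partial_Rv|\le C$ and $|\partial_\phi v|\le R$, it is a Lipschitz function of $x=Re^{i\phi}$.

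Mollifying with a partition of unity and cutting off, we obtain a Lipschitz $C^\infty$ function $\bar v$ that vanishes for $|x|\le1$ and satisfies $|\bar v-v|\le e^{-|x|}$ for $|x|\ge2$. Set
$$M(x)=-i\,\bar v(x)\frac{x}{|x|}+e^{-|x|^2}x.\tag{3.5}$$
Then $M$ is $C^\infty$ and globally Lipschitz, and $\langle M(x),x\rangle=|x|^2e^{-|x|^2}$.

For the rest of this section $M$ is given by (3.5), $\xi_n=-Z_n$ is planar fractional Gaussian noise, and
$$a_n=n^{-\gamma},\qquad\tfrac12<\gamma<\tfrac1{2-h},\qquad\rho=1-(2-h)\gamma>0.$$
Let $X_n=R_nu_n$, with $|u_n|=1$, satisfy (2.1) for $n\ge N$, where $X_N$ is $\mathcal G_N$-measurable. Call $N$ *admissible* if
$$N^{\rho/2}\le R_N\le N^3,\qquad\phi_N:=\operatorname{Arg}X_N\in[-\pi/4,-\pi/8],\tag{3.6}$$
$$|E[\xi_n\mid\mathcal G_N]|\le(n+1-N)^{h-1}\log N,\qquad N\le n\le2N.\tag{3.7}$$

Write $a=a_N$, $\varepsilon=a^{1-h}$, $R=R_N$, $T=T(R)$ and $L=\log N$. Put $\phi_{n+1}=\phi_n+\operatorname{Arg}(X_{n+1}/X_n)$. The *turn* starting at $N$ ends at the first $N'$ with $\phi_{N'}\ge7\pi/4$. Its *gain* is
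$$\Lambda=\sum_{n=N}^{N'-1}a_n\langle u_n-1,\xi_n\rangle .$$
Let $\mathcal S$ be the event that
$$a(N'-N)\le T^3,\qquad|\Lambda|\le\varepsilon T^4,\qquad\phi_{N'}\le15\pi/8,\qquad\min_{N\le n\le N'}R_n\ge R/2.$$

**LEMMA 3.** *For all large $N$, on the event that $N$ is admissible,*
$$P(\mathcal S^c\mid\mathcal G_N)\le N^{-19},\qquad E[\Lambda1_{\mathcal S}\mid\mathcal G_N]\ge\varepsilon.$$

**PROOF.** We condition on $\mathcal G_N$ throughout. By (3.6), $T=N^{o(1)}$, while $T$ eventually exceeds every power of $L$. The symbol $\eta$ denotes any quantity that is $O(N^{-c})$ for some $c=c(h,\gamma)>0$. Thus $a$, $\varepsilon$, $1/R$ and $1/(aN)$ are of the form $\eta$, and so is $T^C\eta$.

Put $y_n=R\phi_n$ and $w(y)=v(R,y/R)$. The function $w$ is $1$-Lipschitz, has period $2\pi R$, and has the following properties.

* $w(y)=(|y|\wedge1)/T$ on $[-T,0]$, and $w(y)=y$ on $[0,2]$.
* $w=1$ on $\mathcal A=[R\phi_*-T/2,\ R\phi_*+T/2]$.
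* $w\ge1/(4T)$ on $[1/4,\ 2\pi R-1/4]$.
* The integral of $1/w$ over $[1,2\pi R-T]\setminus\mathcal A$ is $O(L)$.

Define
$$N_1=N+\Big\lfloor a^{-1}\int_{y_N}^{-1/2}\frac{dy}{w(y)}\Big\rfloor .$$
Then $a(N_1-N)=(1+o(1))T^2$.

*Step 1. A good event.* Replace the increments of $W$ before $N$ by an independent copy. This produces fractional noise $\tilde\xi$ independent of $\mathcal G_N$. Apply Lemma 1 with
$$\zeta_k=\operatorname{Im}\tilde\xi_{N_1+k},\qquad m=\lfloor T/a\rfloor,\qquad b_0=\frac1{2a},\qquad\delta=T^{-\min(h,1-h)/2}.$$
Write $\sigma_\pm=\sigma(\pm\delta)$, and note that $am^h\sim\varepsilon T^h$.

Let $\mathcal E$ be the event that $\sigma_+<J$, that $|U_j|\le Lm^h$ for $0\le j\le J$, and that for all $n$ and all intervals $I$ in $[N,2N]$,
$$|\xi_n-\tilde\xi_n|\le2L(n+1-N)^{h-1},\qquad\Big|\sum_{n\in I}\tilde\xi_n\Big|\le L|I|^h.\tag{3.8}$$
Lemma 1(i), (2.3), (3.7) and Gaussian tail bounds give $P(\mathcal E^c)\le N^{-19}$. The pathwise estimates below are made on $\mathcal E$, for $N\le n\le N+T^3/a$.

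By (3.8), $|\sum_I\xi_n|\le CL|I|^h$. Suppose that complex weights satisfy $|f_n|\le\omega$ and $|f_{n+1}-f_n|\le a\omega$ on $I$. Summation by parts on blocks of length at most $1/a$ then gives
$$\Big|a\sum_{n\in I}f_n\xi_n\Big|\le C\omega\varepsilon L(1+a|I|).\tag{3.9}$$

*Step 2. The equation for the angle.* We have $X_{n+1}=X_n(1+p_n)$, where
$$p_n=a_n\{i\bar v(X_n)/R_n-e^{-R_n^2}+\xi_n/X_n\}.$$
As long as $R_n\ge R/2$, we have $|p_n|\le Ca$ and $|R_{n+1}/R_n-1|\le Ca(a+L/R)$. Hence $R_n=(1+\eta)R$ throughout the range. Also $a_n=(1+\eta)a$ and $T(R_n)=(1+\eta)T$.

Replacing $R$ by $R_n$ multiplies each entry of (3.4) by $1+\eta$, uniformly in $\phi$. For the last two entries, note that the positive parts can change only where the entry is at least $1/T$, so the relative change is at most $CT^2\eta$. Since $\operatorname{Arg}(1+p)=(1+O(|p|))\operatorname{Im}p$, we obtain
$$y_{n+1}=y_n+a\lambda_nw(y_n)+e_n,\qquad\lambda_n=1+\eta,\qquad e_n=a\operatorname{Im}(g_n\xi_n)+O(a^2L),\tag{3.10}$$
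where $g_n=a_nR/(aX_n)$.

Put also $g_n'=(a_n/a)(u_n-1)$. Both $g_n$ and $g'_n$ are bounded, and their increments are $O(|p_n|+1/N)$. Because $|p_n|\le Ca(w(y_n)+L)/R$, these increments are always $O(a)$, and they are of the form $a\eta$ when $w(y_n)\le1$.

By (3.9), Lemma 2 applies to (3.10) with $e_*=C\varepsilon L$. Where $w\ge1/(4T)$ we may take $\beta=N^{-c}$ with $c$ small, and the error in Lemma 2 is then $\eta$. By induction on $n\le N_1$, it follows that $y_n\in[-\pi R/2,-1/4]$ and
$$\int_{y_N}^{y_n}\frac{dy}{w(y)}=a(n-N)+\eta.$$
In particular $y_n\ge-T$ for $N+CL/a\le n\le N_1$, and $y_{N_1}=-1/2+\eta$.

*Step 3. Crossing the ray $\phi=0$.* Put $y_*=2\cdot10^4e_*$, and let $\nu$ be the first $j\ge0$ with $y_{N_1+j}\notin(-1,y_*)$. We claim that
$$\sigma_-\le\nu\le\sigma_+,\qquad y_{N_1+\nu}\ge y_*.\tag{3.11}$$
Define $z_j$ for $j\le\nu\wedge J$ by
$$z_0=y_{N_1},\qquad z_{j+1}=q_jz_j+e_{N_1+j},\qquad q_j=1-a\lambda_{N_1+j}/T=q+\eta/m.$$
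On $(-1,y_*)$ we have $w(y)\ge-y/T$, with equality for $y\le0$. Hence $y_{N_1+j}\ge z_j$, with equality up to the first $j$ at which $z_j>0$. Write
$$z_j=(z_0-aU_0)\prod_{k<j}q_k+aU_j+d_j.$$
The first term is $-(1+\eta)ab_j$. Moreover $d_0=0$ and, with $n=N_1+j$,
$$d_{j+1}-q_jd_j=a(q_j-q)U_j+a\operatorname{Im}\{(g_n-1)\xi_n\}+O(a^2L)+a\operatorname{Im}(\xi_n-\tilde\xi_n).$$

Summation by parts bounds $|d_j|$ by the largest modulus of a sum of the right side over a subinterval of $[0,j)$. Since $g_n-1=\eta$ here, (3.9) and the bound on $U_j$ show that the first three terms contribute $\eta\varepsilon$. By (3.8) the last contributes at most
$$CaJL(T^2/a)^{h-1}\le C\varepsilon L^{K+1}T^{2h-1}.$$
These quantities, and also $y_*$, are $o(\delta am^h)$. Therefore
$$z_j/a=U_j-(1+\eta)b_j+o(\delta m^h).\tag{3.12}$$

In particular $z_j\ge-2/3$, so the exit is not through $-1$. If $j<\sigma_-$, then (3.12) gives $z_j<0$. Indeed, for $b_j\le2Lm^h$ the term $\eta b_j$ is $o(\delta m^h)$, and otherwise $U_j\le b_j/2$. Thus $\nu\ge\sigma_-$.

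If $\nu>\sigma_+$, then at $j=\sigma_+$ we have $b_j\le U_j\le Lm^h$, and (3.12) gives $z_j\ge\delta am^h/2>y_*$. This contradiction proves (3.11).

*Step 4. The rest of the turn.* Let $N_2=N_1+\nu$, so that $y_*\le y_{N_2}\le1/2$. Lemma 2 with $\beta=1/100$ shows inductively that, until $y_n$ reaches $1$,
$$\log(y_n/y_{N_2})\ge0.8\,a(n-N_2)-0.001.$$
So $y_n$ stays above $y_*/2$, as the lemma requires, and reaches $1$ within $CL/a$ steps.

From then until $N'$, Lemma 2 applies with $\beta=N^{-c}$. Hence $y_n\in\mathcal A$ on an interval $I_*$ whose endpoints are within $CL/a$ of $N_2$ and $N_2+m$, and $N'\le N_2+m+CL/a$. Thus $a(N'-N)\le2T^2$ and $\phi_{N'}\le7\pi/4+Ca$. Also $|\Lambda|\le C\varepsilon LT^2$ by (3.9). This shows that $\mathcal E\subset\mathcal S$ and proves the first assertion.

*Step 5. The gain.* The turn consists of $I_0=[N+CL/a,N_2)$, the interval $I_*$, and three intervals of length $O(L/a)$. On $I_0$ we have $g'_n=\eta$, and on $I_*$ we have $g'_n=i\varsigma-1+\eta$. On both, $w(y_n)\le1$. Thus (3.9) gives
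$$\Lambda=a\Big\langle i\varsigma-1,\sum_{n\in I_*}\xi_n\Big\rangle+O(\varepsilon L^2).$$
Using (3.8) and (3.11), replace $\xi$ by $\tilde\xi$ and $I_*$ by $[N_1+\sigma,N_1+\sigma+m)$. We find that $\Lambda\ge\Gamma$ on $\mathcal E$, where
$$\Gamma=a\sum_{k=\sigma}^{\sigma+m-1}\big(\varsigma\zeta_k-\operatorname{Re}\tilde\xi_{N_1+k}\big)-CaL(\sigma_+-\sigma_-)^h-C\varepsilon L^2(1+T^{2h-1}).$$
The real parts are independent of $\sigma$, so their sum has mean zero. Lemma 1 and Jensen's inequality give
$$E\Gamma\ge am^h\big\{L^{-3K}-CL(\delta L^{K+1})^h-CL^2(T^{-h}+T^{h-1})\big\}\ge2\varepsilon .$$
Finally $\|\Gamma\|_2\le N^2$ and $|\Lambda|1_{\mathcal S}\le1$. Hence
$$E[\Lambda1_{\mathcal S}]\ge E\Gamma-N^2P(\mathcal E^c)^{1/2}-P(\mathcal E^c)\ge\varepsilon.$$
Q.E.D.

## 4. Assumptions

Write $E_n$ for the conditional expectation given $Z_1,\dots,Z_n$.

**A1:** $\{a_n\}$ is positive and nonincreasing, $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

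**A2:** $\|M(x)\|\le C(\|x\|+1)$ for all $x\in H$.

**A3:** $\inf\{\langle M(x),x\rangle:\ t<\|x\|<1/t\}>0$ for every $0<t<1$.

**P($\kappa$):** $\sup_n\|Z_n\|_2<\infty$, and
$$\|E_{n-1}[Z_n+\dots+Z_{n+m-1}]\|_2\le Cm^\kappa,\qquad n,m\ge1.$$

**REMARK.** A2 and A3 are the assumptions of the same names in [12]. Martingale differences with bounded variances satisfy P(0). By (2.3), fractional Gaussian noise satisfies P($h$).

## 5. Results

**THEOREM A.** *Assume A1 to A3 and P($\kappa$), where $0\le\kappa<1$. If $\sum a_n^{2-\kappa}<\infty$, then $\|X_n\|\to0$ a.s.*

**PROOF.** We consider only large $n$. Put $V(x)=(1+\|x\|^2)^{1/2}$, $V_n=V(X_n)$ and $G_n=\nabla V(X_n)$. Then $\|G_n\|\le1$ and $\|\nabla^2V\|\le1/V$. By A2, $V\ge V_n/2$ on the segment from $X_n$ to $X_n-a_nM(X_n)$. Expanding first along this segment and then along $-a_nZ_n$ gives
$$\|G_{n+1}-G_n\|\le Ca_n(1+\|Z_n\|),\tag{5.1}$$
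$$V_{n+1}\le(1+Ca_n^2)V_n-a_n\langle G_n,M(X_n)+Z_n\rangle+Ca_n^2(1+\|Z_n\|^2).\tag{5.2}$$

We first show that $\sum a_n\langle G_n,Z_n\rangle$ converges a.s. Define
$$\pi_{n,j}=a_j\prod_{k=n}^{j-1}(1-a_k),\qquad B_n=\sum_{j\ge n}\pi_{n,j}E_{n-1}Z_j.$$
The numbers $c_m=\pi_{n,n+m-1}-\pi_{n,n+m}$ are nonnegative, with $\sum c_m=a_n$ and $\sum mc_m=1$. Summation by parts and Hölder's inequality yield
$$\|B_n\|_2\le C\sum_mc_mm^\kappa\le Ca_n^{1-\kappa}.$$

The variables $D_n=a_nZ_n+(1-a_n)B_{n+1}-B_n$ are martingale differences. With $t_n=a_n^2\|Z_n\|^2+2a_n\|Z_n\|\|B_{n+1}\|$, we have $\sum Et_n<\infty$ and
$$\|B_n\|^2+E_{n-1}\|D_n\|^2\le E_{n-1}\big[\|B_{n+1}\|^2+t_n\big].$$
Hence $\sum E\|D_n\|^2<\infty$. Moreover $\|B_n\|^2+\sum_{k<n}t_k$ is an $L^1$-bounded submartingale, so $\|B_n\|$ converges a.s., necessarily to $0$. Now
$$a_n\langle G_n,Z_n\rangle=\langle G_n,D_n\rangle+\{\langle G_n,B_n\rangle-\langle G_{n+1},B_{n+1}\rangle\}+\langle G_{n+1}-G_n+a_nG_n,B_{n+1}\rangle.$$
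The first terms sum to an $L^2$-bounded martingale, and the second terms telescope. By (5.1) the third terms have $L^1$ norms $O(a_n^{2-\kappa})$. So the series converges.

Divide (5.2) by $\Pi_n=\prod_{k\le n}(1+Ca_k^2)$, which increases to a finite limit. By Abel's test, the terms involving $Z_n$ still form a convergent series. Since $\langle G_n,M(X_n)\rangle\ge0$, it follows that $V_n$ converges and that $\sum a_n\langle G_n,M(X_n)\rangle<\infty$. By A1 and A3, the limit of $\|X_n\|$ is zero. Q.E.D.

**THEOREM B.** *Let $d\ge2$ and $h\in(0,1)\setminus\{1/2\}$. There is a globally Lipschitz $C^\infty$ function $M:\mathbb R^d\to\mathbb R^d$, satisfying A2 and A3 and depending on $h$ only through the sign of $h-1/2$, with the following property. If $\{Z_n\}$ is fractional Gaussian noise of index $h$, and $a_n=n^{-\gamma}$ with $1/2<\gamma<1/(2-h)$, then for every $X_1$*
$$P\Big(\lim_{n\to\infty}\frac{\log\|X_n\|}{\log n}=\rho\Big)>0,\qquad\rho=1-(2-h)\gamma.$$
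*For the same errors and steps, every $M$ satisfying A2 and A3 has $\|X_n\|=O(n^\rho\log^2n)$ a.s.*

**PROOF.** We begin with the last assertion. By (2.4) and (5.1), the weights $G_n/\Pi_n$ have increments $O(a_n\log n)$ a.s. Summation by parts shows that the sum of $a_k\langle G_k,Z_k\rangle/\Pi_k$ over at most $1/a_n$ consecutive indices starting at $n$ is $O(a_n^{1-h}\log^2n)$. So (5.2) gives
$$V_n=O\Big(\log^2n\sum_{k\le n}a_k^{2-h}\Big)=O(n^\rho\log^2n).$$

For the lower bound we use (3.5) in the first two coordinates and the identity in the others. It therefore suffices to treat $d=2$. We first start the recursion at a large time $N_0$, from a fixed point of the open set
$$D=\{x:\ N_0^2<|x|<2N_0^2,\ \ -\pi/4<\operatorname{Arg}x<-\pi/8\}.$$

Since $\rho-(h-\gamma)=(1-\gamma)(1-h)>0$, we can choose $\rho'$ with $(h-\gamma)_+<\rho'<\rho$. Dyadic decomposition gives $\|\sum_{k=N_0}^{n-1}a_k\xi_k\|_2\le Cn^{(h-\gamma)_+}\log n$. By (2.3) and Gaussian tail bounds, with probability tending to one as $N_0\to\infty$, condition (3.7) holds for every $N\ge N_0$ and
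$$|\xi_n|\le n,\qquad\Big|\sum_{k=N_0}^{n-1}a_k\xi_k\Big|\le n^{\rho'},\qquad n\ge N_0.\tag{5.3}$$

Put $\tau_0=N_0$. If $\tau_j$ is finite and admissible, let $\Delta_j$ and $\varepsilon_j$ be the values of $\Lambda1_{\mathcal S}$ and $\varepsilon$ for the turn starting there. If $\mathcal S$ then occurs, let $\tau_{j+1}$ be the end of that turn. Undefined $\tau_j$ are set to $\infty$, and undefined $\Delta_j,\varepsilon_j$ to $0$.

By Lemma 3, the probability that $\mathcal S$ fails in one of these turns is at most $\sum_{N\ge N_0}N^{-19}$. Since $|\Delta_j|\le\varepsilon_jT^4$, the same lemma gives
$$E[e^{-\Delta_j}\mid\mathcal G_{\tau_j}]\le1-\varepsilon_j+\varepsilon_j^2T^8\le e^{-\varepsilon_j/2}.$$
By the maximal inequality for positive supermartingales, with probability at least $1-e^{-N_0}$,
$$\sum_{j<l}\Delta_j\ge\frac12\sum_{j<l}\varepsilon_j-N_0\qquad\text{for all }l.\tag{5.4}$$
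For large $N_0$, all these favorable events hold together with probability at least $1/2$, whichever point of $D$ is used. We show by induction that every $\tau_l$ is then finite and admissible.

This is clear for $l=0$. Suppose it holds for the indices below $l$. Then $n=\tau_l$ is finite, and $R_k\ge k^{\rho/2}/4$ for $N_0\le k\le n$. Put
$$\Psi(n)=\sum_{k<n}k^{\rho-1}T(k^3)^{-3}=n^{\rho-o(1)}.$$
The bound on the length of a turn gives $\varepsilon_j\ge\Psi(\tau_{j+1})-\Psi(\tau_j)$. Furthermore
$$R_{k+1}\ge\langle u_k,X_{k+1}\rangle=R_k-a_kR_ke^{-R_k^2}+a_k\langle u_k-1,\xi_k\rangle+a_k\operatorname{Re}\xi_k.$$
Sum this over $N_0\le k<n$. By (5.3), (5.4) and $\Psi(N_0)\le N_0$, we obtain for large $N_0$
$$R_n\ge N_0^2-3N_0+\tfrac12\Psi(n)-n^{\rho'}\ge\tfrac14\Psi(n)\ge n^{\rho/2}.\tag{5.5}$$

In the other direction, $\langle M(x),x\rangle\ge0$ and $|M(x)|\le C|x|$ give $R_{k+1}\le(1+Ca_k^2)R_k+k$. Hence $R_n\le Cn^2\le n^3$. The angular condition in (3.6) follows from $\mathcal S$, and the induction is complete. The radius falls by at most a factor $2$ during a turn, so (5.5) yields
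$$\liminf_{n\to\infty}\frac{\log R_n}{\log n}\ge\rho.\tag{5.6}$$

It remains to start from an arbitrary $X_1$. By Fubini's theorem, with positive probability the sequence $\{\xi_n\}_{n\ge N_0}$ is such that (5.6) holds for a set of values of $X_{N_0}$ of positive Lebesgue measure. Given this sequence, $(\xi_1,\dots,\xi_{N_0-1})$ is a nondegenerate Gaussian vector. Now $X_{N_0}$ equals $a_{N_0-1}\xi_{N_0-1}$ plus a function of the earlier errors, so it has an everywhere positive conditional density. Thus (5.6) has positive probability. Q.E.D.

**THEOREM C.** *Let $M:\mathbb R^d\to\mathbb R^d$ satisfy A2 and A3, let $a_n=n^{-\gamma}$ with $1/2<\gamma\le1$, and let $\{\xi_n\}$ be fractional Gaussian noise of index $h\ne1/2$. Then $X_n\to0$ a.s. in each of the following cases.*

(i) *$Z_n=\xi_n$ and $\gamma>1/(2-h)$.*

(ii) *$Z_n=\xi_n$ and $d=1$.*

(iii) *$h<1/2$, $Z_n=\xi_n+s\chi_n$ and $\gamma>1/\{2-(2h-\frac12)_+\}$, where $s>0$ and the $\chi_n$ are independent standard Gaussian vectors, independent of $\{\xi_n\}$.*

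**PROOF.** (i) This is Theorem A with $\kappa=h$.

(ii) By (2.4) and summation by parts, almost surely
$$\Big|\sum_{j=n}^ka_jZ_j\Big|\le o(1)\Big(1+\sum_{j=n}^ka_j\Big)\tag{5.7}$$
as $n\to\infty$, uniformly in $k\ge n$. Let $0<b<b'$. If $X_n\le b$, then $X_{n+1}\le b+o(1)$ by A2. Since $M\ge c>0$ on $[b,b']$, (5.7) excludes upcrossings of $[b,b']$ at large times. So $\max(X_n,0)$ has a limit in $[0,\infty]$, and (5.7) also excludes a finite positive limit.

If $X_n\to\infty$, then $\sum_{j\le n}a_jZ_j\to-\infty$ by A3. This is a tail event, and by symmetry its probability is at most $1/2$. Hence it is null. The same argument applies to $\max(-X_n,0)$.

(iii) Consider one coordinate. For $k\ge1$, the covariance of $Z_n+\dots+Z_{n+m-1}$ with $Z_{n-k}$ is $c_k=\sum_{j=k}^{k+m-1}r(j)$. By (2.2),
$$|c_k|\le C\min(k^{2h-1},mk^{2h-2}).$$
The covariance matrix of $(Z_1,\dots,Z_{n-1})$ is at least $s^2$ times the identity. Therefore the Gaussian conditional mean in P($\kappa$) has variance at most $s^{-2}\sum_kc_k^2$. This is $O(m^{2\kappa})$ for every $\kappa>(2h-\frac12)_+$, and Theorem A applies. Q.E.D.

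**REMARK 1.** For every $0<\kappa<1$, the exponent $2-\kappa$ in Theorem A cannot be increased. Indeed, if $1/2<\gamma<1/(2-\kappa)$, we may apply Theorem B with an index $h\le\kappa$, $h\ne1/2$, such that $\gamma<1/(2-h)$.

**REMARK 2.** Let $\gamma$ be slightly less than $1/(2-h)$. Then $\gamma>h$, so $\sum a_nZ_n$ converges a.s. by (2.4). This is the strongest of the four noise conditions compared in Section 3 of [12]. We can also choose $\beta$ with $\rho<\beta<(\gamma-h)/3$. With $\delta_n=n^{-\beta}$ and $\alpha_n=\|Z_n\|$, the example of Theorem B then satisfies all of Watanabe's assumptions A0 to A5, including the a priori growth bound. Only his summability assumption A6 fails.

**REMARK 3.** Take $h=1/4$, $1/2<\gamma<4/7$ and the function (3.5). From every initial point the iterates tend to infinity with positive probability. If independent Gaussian white noise of any positive variance is added to the same observations, they converge almost surely.

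## References

[1] AI, B.-Q., HE, Y.-F. and ZHONG, W.-R.: *Transport in periodic potentials induced by fractional Gaussian noise*, arXiv:1012.2914 (2010).

[2] ANANTHARAM, V. and BORKAR, V.S.: *Stochastic approximation with long range dependent and heavy tailed noise*, Queueing Systems, **71** (2012), 221–242.

[3] BORELL, C.: *The Brunn–Minkowski inequality in Gauss space*, Invent. Math., **30** (1975), 207–216.

[4] CHANDAK, S., YADAV, A.K., ÖZGÜR, A. and BAMBOS, N.: *Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis*, arXiv:2603.19648 (2026).

[5] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K.: *Detailed proof of Nazarov's inequality*, arXiv:1711.10696 (2017).

[6] GLADYSHEV, E.G.: *On stochastic approximation*, Theory Prob. Appl., **10** (1965), 275–278.

[7] KUSHNER, H.J. and YIN, G.G.: *Stochastic approximation and recursive algorithms and applications*, 2nd ed., Springer, 2003.

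[8] LARUELLE, S. and PAGÈS, G.: *Stochastic approximation with averaging innovation applied to finance*, Monte Carlo Methods Appl., **18** (2012), 1–51; arXiv:1007.3578.

[9] MANDELBROT, B.B. and VAN NESS, J.W.: *Fractional Brownian motions, fractional noises and applications*, SIAM Rev., **10** (1968), 422–437.

[10] MAXWELL, M. and WOODROOFE, M.: *Central limit theorems for additive functionals of Markov chains*, Ann. Probab., **28** (2000), 713–724.

[11] ROGERS, L.C.G.: *Arbitrage with fractional Brownian motion*, Math. Finance, **7** (1997), 95–105.

[12] WATANABE, M.: *Strong convergence of an unbounded stochastic approximation algorithm under general conditions*, Bull. Inform. Cybernet., **25** (1992), 109–123.
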